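\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of the local convergence of the Gauss-Newton method under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Gon\c calves's local convergence theorem for the Gauss-Newton method on injective-overdetermined systems, including the rates, the uniqueness ball and the optimal radius. One inequality controls both the iteration and the zeros of the system. Its integral form shows that the scalar iteration map is always increasing. The scalar sequence therefore bounds the errors without the extra hypothesis used for this purpose before, and the Gauss-Newton sequence needs no convergence argument of its own.
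\end{abstract}

\noindent{\bf Keywords:} Gauss-Newton method; Majorant condition; Majorizing sequence; Local convergence.

\section{Introduction}\label{sec:int}
Consider the equation
\[
F(x)=0,
\]
where $F:\Omega\to\Y$ is continuously differentiable, $\Omega\subseteq\X$ is open, and $\X$, $\Y$ are Hilbert spaces over $\mathbb R$ or $\mathbb C$. The system is called \emph{injective-overdetermined} when the derivative is injective, though possibly not onto. The Gauss-Newton method treats it by solving each linearized equation in the least-squares sense:
\[
x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\ldots,
\]
the dagger standing for the Moore-Penrose inverse.

For Newton's method, the sharp convergence radius under a Lipschitz condition goes back to \cite{TW}. Wang \cite{Wang} extended it to a generalized Lipschitz condition, and Ferreira \cite{F09,F11} to a majorant condition. The Gauss-Newton method was analyzed in \cite{FGO} for majorants with convex derivative. Gon\c calves \cite[Theorem~2]{G13}, building on \cite{F11}, removed that convexity assumption in the zero-residual case, and his theorem is the subject of this note. Later work treats inexact methods \cite{G13b}, a weaker majorant condition \cite{AAM} and generalized equations \cite{FS}.

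The proof in \cite{G13} passes through eleven auxiliary statements, four of which are taken from elsewhere. In it, as in \cite{F11,FS,G13b}, a scalar sequence $\{t_k\}$ and the errors $\|x_k-x_*\|$ are shown to tend to zero by two separate limit arguments. The two sequences are compared only afterwards, under an additional hypothesis {\bf h3}.

We prove the whole theorem from two observations. First, the map $t_k\mapsto t_{k+1}$ is increasing whether or not {\bf h3} holds. A one-line induction then gives $\|x_k-x_*\|\le t_k$, and this replaces three arguments: the invariance of the ball, the second limit argument, and the comparison under {\bf h3}. Second, the bound on a Gauss-Newton step and the uniqueness of the zero are the two endpoint cases of a single inequality. Its proof uses only the triangle inequality, an orthogonal projection and the fundamental theorem of calculus. No result of the cited papers is needed.

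The underlying techniques are classical. Comparison with an increasing scalar iteration is the usual principle of majorizing sequences \cite{OR}; see \cite{P} for a local theory of this kind. Bounding a perturbed operator from below is the elementary fact behind the injective case of the pseudoinverse estimates of \cite{St,We}, and lower bounds also replace inverses in the analysis of Newton's method in \cite{CDK}. The two endpoint cases of our inequality appear separately in \cite[Lemma~8 and the proof of Lemma~11]{G13}. The example showing optimality is that of \cite{F09,G13}. What we add is the shorter route, together with the error bound without {\bf h3}.

Section~\ref{sec:not} fixes notation. The theorem is stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:pre} and~\ref{sec:seq}. Section~\ref{sec:spec} specializes it, and Section~\ref{sec:fin} comments on the hypotheses.

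\subsection{Notation and auxiliary results}\label{sec:not}
We assume $\X\neq\{0\}$ and write $B(a,\delta)$ for the open ball with center $a$ and radius $\delta$. If a bounded linear operator $A:\X\to\Y$ is injective and has closed image, then $A^\dagger=(A^*A)^{-1}A^*$. We use only that
\begin{equation}\label{eq:mp}
A^\dagger A=I,\qquad \|AA^\dagger\|\le1.
\end{equation}
The inequality holds because $AA^\dagger$ is self-adjoint and idempotent, that is, an orthogonal projection.

\section{Local analysis for the Gauss-Newton method}\label{sec:main}
The following is Theorem~2 of \cite{G13}, with the bound \eqref{eq:maj} added and the restriction $p\le1$ dropped.

\begin{theorem}\label{th:main}
Let $F:\Omega\to\Y$ be continuously differentiable on the open set $\Omega\subseteq\X$, with $F'(x)$ of closed image for each $x\in\Omega$. Let $x_*\in\Omega$ be a zero of $F$ at which $F'(x_*)$ is injective. Fix $R>0$ and put
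\[
\beta:=\|F'(x_*)^\dagger\|,\qquad \kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
\]
Assume that a continuously differentiable $f:[0,R)\to\mathbb R$ satisfies
\begin{equation}\label{eq:hyp}
\beta\,\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
whenever $x\in B(x_*,\kappa)$ and $0\le\tau\le1$, and that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$, $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
Define
\begin{gather*}
\nu:=\sup\{t\in[0,R):f'(t)<0\},\qquad \sigma:=\sup\{t\in(0,\kappa):f(t)<0\},\\
\rho:=\sup\{\delta\in(0,\nu):[f(t)/f'(t)-t]/t<1\text{ for all }t\in(0,\delta)\},
\end{gather*}
and $r:=\min\{\kappa,\rho\}$. Given $x_0\in B(x_*,r)\setminus\{x_*\}$, set $t_0:=\|x_0-x_*\|$ and
\[
x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad t_{k+1}=|t_k-f(t_k)/f'(t_k)|,\qquad k\ge0.
\]
Then the following hold.
\begin{itemize}
\item[\rm(a)] The sequence $\{t_k\}$ is well defined, lies in $(0,r)$ and decreases strictly to $0$, with $t_{k+1}/t_k\to0$.
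\item[\rm(b)] The sequence $\{x_k\}$ is well defined, lies in $B(x_*,r)$ and converges to $x_*$, with $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$ and
\begin{equation}\label{eq:maj}
\|x_k-x_*\|\le t_k,\qquad k\ge0.
\end{equation}
\item[\rm(c)] $F$ has no zero in $B(x_*,\sigma)$ other than $x_*$.
\item[\rm(d)] If $\rho<\kappa$ and $f(\rho)/(\rho f'(\rho))-1=1$, the convergence radius $r=\rho$ is best possible.
\item[\rm(e)] Suppose also that, for some $p\ge0$,
\begin{itemize}
\item[{\bf h3)}] $t\mapsto[f(t)/f'(t)-t]/t^{p+1}$ is strictly increasing on $(0,\nu)$.
\end{itemize}
Then $\{t_{k+1}/t_k^{p+1}\}$ is strictly decreasing and, for $k\ge0$,
\begin{gather}
\|x_{k+1}-x_*\|\le\frac{t_{k+1}}{t_k^{p+1}}\,\|x_k-x_*\|^{p+1}\le\frac{t_1}{t_0^{p+1}}\,\|x_k-x_*\|^{p+1},\label{eq:order}\\
\|x_k-x_*\|\le t_0\,(t_1/t_0)^{m_k},\label{eq:apriori}
\end{gather}
where $m_k=k$ if $p=0$, and $m_k=[(p+1)^k-1]/p$ if $p>0$.
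\end{itemize}
\end{theorem}

\begin{remark}
If some $x_k$ equals $x_*$, so do all later iterates, and the quotient in (b) is read as $0$. Part (d) has the same meaning as in \cite[Lemma~10]{G13}: no larger radius is valid for all systems that satisfy the hypotheses with the given $f$ and $\kappa$. A particular system, a linear one for instance, may do better.
\end{remark}

\begin{example}
The bound \eqref{eq:maj} covers majorants for which {\bf h3} fails. For $f(t)=(e^{-t}-1-t)/2$ on $[0,\infty)$, conditions {\bf h1} and {\bf h2} hold and $\nu=\infty$. The function in {\bf h3} is positive and tends to $0$ at infinity, so it is not increasing for any $p\ge0$.
\end{example}

Replacing $F$ by $x\mapsto\beta F(x_*+x)$ preserves the hypotheses, with the same $f$, and merely translates the iterates and the zeros. In the proof we therefore take
\[
x_*=0,\qquad \beta=1.
\]

\subsection{Preliminary results}\label{sec:pre}
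Since $\Omega$ is open, $\kappa>0$. By {\bf h1} and {\bf h2}, the numbers $\nu$ and $\sigma$ are positive and $f'<0$ on $[0,\nu)$. Since $f$ is convex and $f(0)=0$, we also have $f<0$ on $(0,\sigma)$.

\subsubsection{The scalar sequence}
We write the scalar iteration map as an integral:
\begin{equation}\label{eq:phi}
\varphi(t):=\frac{f(t)}{f'(t)}-t=\int_0^t\left(\frac{f'(u)}{f'(t)}-1\right)du,\qquad 0\le t<\nu.
\end{equation}

\begin{proposition}\label{pr:phi}
The function $\varphi$ is increasing on $[0,\nu)$ and positive on $(0,\nu)$, and $\varphi(t)/t\to0$ as $t\downarrow0$.
\end{proposition}
\begin{proof}
On $[0,\nu)$ the function $|f'|=-f'$ decreases strictly from the value $1$. So for $0\le u<t$ the integrand in \eqref{eq:phi} is positive and increases with $t$. It is at most $1/|f'(t)|-1$, which tends to $0$ as $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
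By the proposition and the definition of $\rho$, we have $\rho>0$ and $0<\varphi(t)<t$ on $(0,\rho)$. Hence $t_{k+1}=\varphi(t_k)\in(0,t_k)$ for all $k$. The limit of $\{t_k\}$ is a fixed point of the continuous function $\varphi$ in $[0,\rho)$, so it is $0$. Finally, $t_{k+1}/t_k=\varphi(t_k)/t_k\to0$.
\end{proof}

\subsubsection{Relationship between the majorant and the nonlinear function}
We estimate a step from $x$ that uses the derivative at an arbitrary point $z$ between the solution and $x$. The choice $z=0$ will give uniqueness, and $z=x$ convergence.

\begin{lemma}\label{le:key}
Let $t:=\|x\|<\kappa$, and let $z$ be a point of the segment $[0,x]$ with $s:=\|z\|<\nu$. Then $F'(z)$ is injective and
\[
\|x-F'(z)^\dagger F(x)\|\le\int_0^t\left|\frac{f'(u)}{f'(s)}-1\right|du.
\]
\end{lemma}
\begin{proof}
Put $A:=F'(z)$. Applying \eqref{eq:hyp} at whichever of $z$ and $\tau x$ is farther from $0$ gives
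\begin{equation}\label{eq:ray}
\|A-F'(\tau x)\|\le|f'(s)-f'(\tau t)|,\qquad 0\le\tau\le1.
\end{equation}
For every $v\in\X$ we have $\|v\|\le\|F'(0)v\|$, by \eqref{eq:mp} and $\beta=1$. So \eqref{eq:ray} with $\tau=0$ yields
\[
\|Av\|\ge\|v\|-(f'(s)+1)\|v\|=|f'(s)|\,\|v\|,
\]
and $A$ is injective. Now take $v=x-A^\dagger F(x)$. Then $Av=AA^\dagger(Ax-F(x))$, and \eqref{eq:mp}, $F(0)=0$ and \eqref{eq:ray} give
\[
|f'(s)|\,\|v\|\le\|Ax-F(x)\|=\left\|\int_0^1[A-F'(\tau x)]x\,d\tau\right\|\le\int_0^t|f'(s)-f'(u)|\,du.
\]
Divide by $|f'(s)|$.
\end{proof}

\subsubsection{Uniqueness and optimal ball of convergence}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
If $F(x)=0$ and $t=\|x\|<\sigma$, Lemma~\ref{le:key} with $z=0$ reads $t\le\int_0^t(f'(u)+1)\,du=f(t)+t$. As $f<0$ on $(0,\sigma)$, this forces $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(d)]
Let $h:(-\kappa,\kappa)\to\mathbb R$ be the odd extension of $f$. Since $h'(x)=f'(|x|)$, it satisfies the hypotheses on $F$, with $x_*=0$, $\beta=1$ and equality in \eqref{eq:hyp}. Its Gauss-Newton step sends $\pm\rho$ to $\pm(\rho-f(\rho)/f'(\rho))=\mp\rho$. Thus the iteration started at $\rho$ does not converge, and no radius larger than $\rho$ is valid.
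\end{proof}

\subsection{Gauss-Newton sequence}\label{sec:seq}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Suppose that $x_k$ is defined and $\|x_k\|\le t_k$, as is the case for $k=0$. Since $t_k<r\le\min\{\kappa,\nu\}$, Lemma~\ref{le:key} applies with $z=x=x_k$, and its integral is then $\varphi(\|x_k\|)$. So $x_{k+1}$ is defined and, because $\varphi$ is increasing,
\begin{equation}\label{eq:step}
\|x_{k+1}\|\le\varphi(\|x_k\|)\le\varphi(t_k)=t_{k+1}.
\end{equation}
This proves \eqref{eq:maj}. By (a), the iterates stay in $B(0,r)$ and tend to $0$. The first inequality in \eqref{eq:step} and $\varphi(t)/t\to0$ give $\|x_{k+1}\|/\|x_k\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(e)]
By (a) and {\bf h3}, the numbers $c_k:=t_{k+1}/t_k^{p+1}=\varphi(t_k)/t_k^{p+1}$ decrease strictly, and $\varphi(t)\le c_kt^{p+1}$ for $0\le t\le t_k$. Taking $t=\|x_k\|$ and using \eqref{eq:step}, we obtain \eqref{eq:order}. The inequality $c_k\le c_0$ can be written as
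\[
t_{k+1}/t_0\le(t_1/t_0)\,(t_k/t_0)^{p+1}.
\]
Since $m_0=0$ and $m_{k+1}=1+(p+1)m_k$, induction gives $t_k/t_0\le(t_1/t_0)^{m_k}$. Together with \eqref{eq:maj}, this proves \eqref{eq:apriori} and completes the proof of the theorem.
\end{proof}

\section{Special cases}\label{sec:spec}
We record the majorants for two applications treated in \cite[Theorems~13 and~15]{G13}. Here $x_*$ and $\beta$ are again arbitrary.

\subsection{H\"older-like condition}
Let the right-hand side of \eqref{eq:hyp} be $K(1-\tau^p)\|x-x_*\|^p$, with $K>0$ and $0<p\le1$. This corresponds to
\[
f(t)=\frac{Kt^{p+1}}{p+1}-t,\qquad \varphi(t)=\frac{Kp\,t^{p+1}}{(p+1)(1-Kt^p)}.
\]
Conditions {\bf h1}--{\bf h3} can be read off from these formulas, and Theorem~\ref{th:main} applies with
\[
r=\min\left\{\kappa,\left[\frac{p+1}{(2p+1)K}\right]^{1/p}\right\},\qquad
\sigma=\min\left\{\kappa,\left[\frac{p+1}{K}\right]^{1/p}\right\}.
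\]

\subsection{Generalized Lipschitz condition}
Let the right-hand side of \eqref{eq:hyp} be $\int_{\tau\|x-x_*\|}^{\|x-x_*\|}L(u)\,du$, with $L$ positive and integrable. This corresponds to $f(t)=\int_0^tL(u)(t-u)\,du-t$, which satisfies {\bf h1} and {\bf h2}. For $0<t_0=\|x_0-x_*\|<r$, Theorem~\ref{th:main} gives
\[
\|x_k-x_*\|\le t_k,\qquad t_{k+1}=\frac{\int_0^{t_k}uL(u)\,du}{1-\int_0^{t_k}L(u)\,du}.
\]
This bound requires no monotonicity of $L$ or of $t^{1-p}L(t)$.

\section{Final remarks}\label{sec:fin}
The bound \eqref{eq:maj} is attained at every step. Indeed, for the function $h$ used in part (d), the iteration sends $\pm t$ to $\mp\varphi(t)$, so $|x_k|=t_k$ for all $k$.

Two hypotheses that we kept from \cite{G13} can be relaxed. The image of $F'$ needs to be closed only at $x_*$, because the lower bound on $\|Av\|$ in the proof of Lemma~\ref{le:key} makes it closed wherever the lemma is used.

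Also, the equation in (d) follows from $\rho<\kappa$. On $(0,\rho)$ the inequality $\varphi(t)<t$ says that $|f(t)|<2t|f'(t)|$. Letting $t\uparrow\rho$ gives $0<|f(\rho)|\le2\rho|f'(\rho)|$. Hence $f'(\rho)<0$, $\rho<\nu$ and $\varphi(\rho)\le\rho$. A strict inequality would persist beyond $\rho$, contrary to the definition of $\rho$. So $\varphi(\rho)=\rho$, which is that equation.

\end{document}
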